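# A sound and generically complete notion of separation for linear dynamic networks with delays and noise-free nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network of linear systems, d-Separation certifies that certain signals are useless to a Wiener filter. When some nodes are noise-free it misses many such relations, and causal and non-causal filters no longer obey the same ones. We treat both filters in well-posed rational networks with mutually uncorrelated noises and arbitrary loops, delays and noise-free nodes. For every such network, Wiener separation holds for all noise spectra if the noise sources admit a certain splitting, and otherwise it fails for an open dense set of spectra. We then introduce lag separation, a test that always implies Wiener separation and certifies everything that d-Separation does. For generic link gains it is equivalent to the splitting, provided, in the causal case, that no two links share a non-minimum-phase zero. If in addition all subnetworks are well-posed, the causal test is governed by a minimum cut of the graph, and every minimum cut can occur.

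*Keywords:* Graphical models, d-Separation, causal Wiener filter, singular spectra

## 1. INTRODUCTION

Graphs are useful models of interconnected systems because some properties of the signals can be read from the wiring alone. The best known example is d-Separation (Pearl, 1988), which remains valid for static linear models with feedback (Spirtes, 1995; Koster, 1999). Materassi and Salapaka (2014) carried it over to stochastic processes. Their Theorem 8 says that, if $Z$ d-separates $X$ and $Y$, the non-causal Wiener estimate of $X$ from $Y$ and $Z$ does not need $Y$. Their Theorem 9 says the same of the causal estimate when two particular subnetworks are causally invertible. Materassi and Salapaka (2020) develop these results for networks in which every subnetwork is well-posed.

Converse results are known for estimation from whole trajectories when all nodes are noisy. Reiter et al. (2024) prove that d-Separation is generically necessary for autoregressions on acyclic process graphs, and they extend trek separation (Sullivant et al., 2010) to spectra. Eichler (2007) gives sufficient graphical conditions for Granger non-causality, also for full-rank processes.

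Engineered networks, however, contain controllers, relays and sensors that add no noise. For random variables, D-Separation (Geiger et al., 1990) and B-Separation (Mooij, 2026) exploit such nodes by propagating determinism from parents to children. For singular processes, Cao and Li (2025) relate causal Wiener filters to the graph when all nodes are observed and the noise-free ones have no children. These criteria do not account for hidden signals that can be reconstructed from their descendants. A causal estimator may achieve such a reconstruction at once, with a lag, or never.

This article gives a test that covers these effects, together with a converse.

- Theorem 5 characterizes the Wiener separations that do not depend on the noise spectra. It holds for every well-posed network, with no genericity assumption.
- Theorem 6 shows that *lag separation* always implies Wiener separation. It is also necessary for generic gains and spectra, if in the causal case no two links share a non-minimum-phase zero. Both theorems of Materassi and Salapaka (2014) follow for well-posed networks, without the hypothesis on subnetworks (Corollary 7).
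- Theorem 8 computes the lags under the same genericity assumptions. When all subnetworks are well-posed, Corollary 9 tells exactly when the graph, its delays and its noisy nodes decide causal separation.

The non-causal graphical criterion is close to trek separation, and the main novelty is in the causal case. The necessity statements concern generic coloured noises. A particular spectrum, such as a white one, can produce additional separations.

Several tools are borrowed. Testing d-Separation by deleting edges is described by Darwiche (2009). Generic ranks and delays of transfer matrices are due to van der Woude (1991a,b); see Hendrickx et al. (2019) for networks. Lemma 4 builds on the parity relations of fault diagnosis (Blanke et al., 2006) and on the principle that tall generic systems have no zeros (Murota, 2000; Anderson and Deistler, 2008).

### NOTATION

- $q=z^{-1}$: unit delay; all transfer functions are written in $q$
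- $f^*(q):=f(1/q)^T$
- $\int f$: mean of $f$ on the unit circle
- $\operatorname{ord}_\lambda f$: order of vanishing of $f$ at $q=\lambda$
- $\mathcal F$, $\mathcal F^+$: real-rational functions with no poles in $|q|=1$, respectively in $|q|\le1$
- $A_{IJ}$: submatrix with rows $I$ and columns $J$
- $1_u$: row with entry $1$ at $u$ and $0$ elsewhere
- $Z+v:=Z\cup\{v\}$, and $\mathbf N:=\{0,1,2,\dots\}$
- punctured disc: the set $0<|q|<1$

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

Section 2.1 contains the graph notions, Section 2.2 the models, and Section 2.3 the estimators.

### 2.1 Separation on directed graphs with delays

Let $G=(V,E)$ be a finite directed graph without self-loops. Each edge $u\to v$ has a delay $\tau_{vu}\in\mathbf N$, and we put $\tau_{vv}=0$. A *chain* follows the direction of the edges, may consist of one node, and has as delay the sum of the delays of its edges. A *path* ignores directions. We write $fa(v)$ for the set consisting of $v$ and its parents. Throughout, $X,Y,Z$ are disjoint subsets of $V$.

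Let $d(v)$ be the least delay of a chain from $v$ to $X\cup Y\cup Z$. The set $V_0:=\{v:d(v)<\infty\}$ contains all parents of its nodes, and
$$d(u)\le d(v)+\tau_{vu}\qquad\text{for }u\in fa(v).\tag{1}$$

**Definition 1.** (Lag separation). Let $\ell:V\to\mathbf N\cup\{\infty\}$ vanish on $Z$. The graph $G_\ell$ has node set $V_0$ and retains the edges $u\to v$ with
$$\ell(u)>d(v)+\tau_{vu}.$$
We write $\mathcal I^\ell_G(X,Z,Y)$ if no path of $G_\ell$ joins a node of $X$ with $\ell>0$ to a node of $Y$ with $\ell>0$.

Decreasing $\ell$ preserves lag separation. The largest choice, $\ell_0$, is $0$ on $Z$ and $\infty$ elsewhere, and it deletes exactly the edges leaving $Z$. Hence $\mathcal I_G^{\ell_0}$ is separation by $Z$ in the moral graph of $V_0$. This is d-Separation $\mathcal I_G$, also for cyclic graphs (Lauritzen et al., 1990; Spirtes, 1995).

**Definition 2.** (Linkings and cuts). Fix $S\subseteq V$. A *linking* to $O\subseteq V$ is a set of node-disjoint chains from $S$ to $O$. Let $\rho(O)$ be the largest size of a linking, and $\delta(O)$ the least total delay of a linking of that size. For $C\subseteq V$, let $[C]$ be the set of nodes $v$ such that every chain from $S$ to $v$ meets $C$. We call $C$ a *cut* for $O$ if $O\subseteq[C]$.

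By Menger's theorem, minimum cuts for $O$ have $\rho(O)$ nodes. Among the minimum cuts for $Z$ there is one nearest to $S$ and one nearest to $Z$ (Ford and Fulkerson, 1962). We denote them by $C_S$ and $C_Z$, so that $[C_Z]\subseteq[C]\subseteq[C_S]$ for every minimum cut $C$. To such a cut we attach the function
$$\ell_C(v):=\begin{cases}\delta(Z)-\delta(Z+v)&v\in[C],\\ \infty&v\notin[C].\end{cases}$$

### 2.2 Generative class of models

The two kinds of estimator are treated together.

- In the *non-causal case*, $\mathcal R:=\mathcal F$, the operator $\{\cdot\}$ is the identity, and $\operatorname{del}f:=0$ for $f\neq0$.
- In the *causal case*, $\mathcal R:=\mathcal F^+$, the operator $\{\cdot\}$ removes the negative powers of $q$ from the Laurent series on the unit circle, and $\operatorname{del}f:=\operatorname{ord}_0f$.

In both cases $\operatorname{del}0:=\infty$. Let $\mathcal R'$ be the ring obtained from $\mathcal R$ by allowing poles on the unit circle. Both rings are localizations of $\mathbf R[q]$, hence principal ideal domains.

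**Definition 3.** (Linear Dynamic Graph). An LDG with noisy nodes $S\subseteq V$ is a system $x=Hx+e$, where $H$ has entries in $\mathcal R$ and zero diagonal, and $e_v=0$ for $v\notin S$. The $e_s$, $s\in S$, are real, zero-mean, mutually uncorrelated, wide-sense stationary processes with spectra $\phi_s\in\mathcal F$. The graph has an edge $u\to v$, of delay $\tau_{vu}=\operatorname{del}H_{vu}$, whenever $H_{vu}\ne0$.

Put $A:=I-H$. The LDG is *well-posed* if $T:=A^{-1}$ exists and has entries in $\mathcal R$. It is *strongly well-posed* if every principal submatrix of $A$ has an inverse over $\mathcal R$. The spectrum $\phi:=\operatorname{diag}(\phi_s)_{s\in S}$ is *regular* if every $\phi_s$ is strictly positive on the unit circle.

This is the model of Materassi and Salapaka (2014), with the set $S$ made explicit. In the causal case, "well-posed" is their "causally well-posed".

**Definition 4.** (Gain family). A gain family on $G$ is given by $H_{vu}=\theta_{vu}F_{vu}$, with $\theta\in\mathbf R^E$ and fixed nonzero $F_{vu}\in\mathcal R$ such that $\operatorname{del}F_{vu}=\tau_{vu}$. In the causal case we require that no two of the $F_{vu}$ share a zero in the punctured disc. A statement holds *for generic gains* if it holds for all well-posed $\theta$ outside the zero set of a nonzero polynomial.

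The well-posed gains form an open set containing $0$. Generic gains are always taken to be nonzero.

### 2.3 Wiener filtering with singular spectra

We represent the process $fe_S$ by the row $f\in\mathcal R^S$. Thus $x_v=T_{vS}$, and the covariance is $\langle f,g\rangle_\phi=\int f\phi g^*$. Let $\operatorname{span}(O)$ be the $\mathcal R$-module generated by the $x_v$, $v\in O$. The Wiener estimate from $O$ is the projection on the mean-square closure of $\operatorname{span}(O)$. We write $\tilde f$ for the error in estimating $f$ from $Z$.

**Definition 5.** (Wiener separation). $X$ is Wiener-separated from $Y$ given $Z$ if every $x_v$, $v\in X$, has the same estimate from $Y\cup Z$ as from $Z$. Equivalently, $\tilde x_v\perp\operatorname{span}(Y)$ for all $v\in X$.

The next two notions do not involve $\phi$.

**Definition 6.** (Recovery lag). Let $M$ be the set of rows in $\mathcal R^S$ that are $\mathcal R'$-combinations of the rows of $T_{ZS}$. The recovery lag $\ell(v)$ is the least $k\in\mathbf N$ with $q^kx_v\in M$, or $\infty$ if there is none.

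From now on, $\ell$ without a subscript is the recovery lag.

**Definition 7.** (Splitting). Given a partition $S=S_1\cup S_2$, with empty parts allowed, let $f^{(i)}$ be the row $f$ with its entries outside $S_i$ set to zero. We say that $Z$ *splits* $X$ and $Y$ if, for some partition,
$$x_v^{(1)}\in M\ \text{ for }v\in Y\cup Z,\qquad x_v^{(2)}\in M\ \text{ for }v\in X\cup Z.\tag{2}$$

We call a function of the regular spectrum *analytic* if it is real-analytic on the regular spectra in each finite-dimensional space of diagonal matrices $\phi=\phi^*$ over $\mathcal F$. These sets are open and convex. Hence finitely many analytic functions, none identically zero, are simultaneously nonzero at some regular spectrum.

**Proposition 1.** For every spectrum, $\operatorname{span}(Z)$ is dense in $M$. For regular $\phi$, the module $M$ has a basis, given by the rows of a matrix $\Theta$, such that
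$$\Theta\phi\Theta^*=I,\qquad \tilde f=f-\{f\phi\Theta^*\}\Theta .$$
Moreover, $\tilde f=f-aB$, where $B$ is a basis of $M$ independent of $\phi$, and $a$ is analytic in $\phi$ for the $\ell^1$ norm of Laurent coefficients. If $\phi_s$ is varied in the direction $\psi=q^k+q^{-k}$, the derivative of $\tilde f$ is
$$-\{\psi\tilde f_s\Theta_s^*\}\Theta\in M,\tag{3}$$
where $\Theta_s$ is column $s$ of $\Theta$.

**Proof.** By the Smith form, $\operatorname{span}(Z)$ has a basis $p_ic_iu_i$. Here the $u_i$ are rows of a matrix invertible over $\mathcal R$, the $c_i\in\mathcal R$ have no zeros on the circle, and the polynomials $p_i$ have all their zeros on it. The rows $c_iu_i$ form a basis $B$ of $M$, of full row rank on the circle. For $0<r<1$ we have $1/p_i(rq)\in\mathcal F^+$. Also $p_i(q)/p_i(rq)\to1$ boundedly and almost everywhere on the circle as $r\uparrow1$. This proves density.

For regular $\phi$, the rational matrix $B\phi B^*$ is positive definite on the circle. It therefore equals $\Lambda\Lambda^*$, with $\Lambda$ and $\Lambda^{-1}$ over $\mathcal F^+$ (Kailath et al., 2000). Take $\Theta=\Lambda^{-1}B$. The stated row $\tilde f$ is orthogonal to $M$ and differs from $f$ by an element of $M$.

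The row $a$ solves $\{aB\phi B^*\}=\{f\phi B^*\}$. Consider the left side as an operator on rows with summable coefficients, one-sided in the causal case. It is linear in $\phi$ and has the bounded inverse $b\mapsto\{b(\Lambda^*)^{-1}\}\Lambda^{-1}$. So $a$ is analytic. Differentiating $\{\tilde f\phi\Theta^*\}=0$, with the basis $\Theta$ held fixed, gives (3). □

## 3. PRELIMINARY RESULTS

We need three lemmas. The first says that two modules whose errors are orthogonal for all spectra cannot share a noise source. A causal error does not commute with delays, and only even perturbations of a spectrum are available. We get around both difficulties by looking at orders of vanishing at $q=1$.

For a submodule $L\subseteq\mathcal R^S$, let $\sigma(L)$ be the set of $s\in S$ such that $\tilde f_s\ne0$ for some $f\in L$ and some regular $\phi$.

**Lemma 2.** Let $L,L'$ be submodules of $\mathcal R^S$. If $\langle\tilde f,\tilde g\rangle_\phi=0$ for all $f\in L$, $g\in L'$ and all regular $\phi$, then $\sigma(L)\cap\sigma(L')=\emptyset$.

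**Proof.** We use the following fact about nonzero $h\in\mathcal F$:
$$\int(q^k+q^{-k})h=0\ \text{ for all }k\in\mathbf N\quad\Longrightarrow\quad\operatorname{ord}_1h\text{ is odd}.\tag{4}$$
Indeed, the hypothesis says that $h(1/q)=-h(q)$, and it suffices to compare leading terms at $q=1$.

Differentiate $\langle\tilde f,\tilde g\rangle_\phi=0$ with respect to $\phi_s$ in the direction $\psi=q^k+q^{-k}$. The derivatives of $\tilde f$ and $\tilde g$ lie in $M$ and contribute nothing, so $\int\psi\tilde f_s\tilde g_s^*=0$. By (4), for all $f\in L$, $g\in L'$ and regular $\phi$,
$$\tilde f_s\ne0\ \text{ and }\ \tilde g_s\ne0\quad\Longrightarrow\quad\operatorname{ord}_1\tilde f_s+\operatorname{ord}_1\tilde g_s\text{ is odd}.\tag{5}$$

Suppose that $s\in\sigma(L)\cap\sigma(L')$. By analyticity there are $f$, $g$ and a single $\phi$ with $\tilde f_s\ne0$ and $\tilde g_s\ne0$. In the non-causal case, replacing $f$ by $(1-q)f$ multiplies $\tilde f_s$ by $1-q$, which contradicts (5). The same argument applies if all rows of $M$ have zero $s$-entry, because then $\tilde f_s=f_s$.

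In the remaining causal case, let $m$ be the least order at $1$ of the $s$-entry of a row of $M$. Multiplying $f$ and $g$ by $(1-q)^m/(1-rq)^m$, with $r<1$ close to $1$, changes them arbitrarily little in norm. So we may assume that both are divisible by $(1-q)^m$. By Proposition 1,
$$\epsilon_f(\phi):=\big(\tilde f_s/(1-q)^m\big)(1)$$
is then finite and analytic. Wherever it is nonzero, $\operatorname{ord}_1\tilde f_s=m$.

Suppose that $\epsilon_f$ vanishes identically, and take any regular $\phi$ with $\tilde f_s\neq0$. The real column $\gamma:=(\Theta_s/(1-q)^m)(1)$ is nonzero. The scalar $\Theta_s^*\gamma$ has order exactly $m$ at $1$, because $\gamma^T\gamma>0$. Since $\tilde f_s(1)=0$, the function
$$h:=\tilde f_s\,\Theta_s^*\gamma\,/(1-q^{-1})$$
belongs to $\mathcal F$. Let $b_j$ be the Laurent coefficients of $\psi h$. Differentiating $\epsilon_f=0$ by means of (3) gives
$$0=\{(1-q^{-1})\psi h\}(1)=\sum_{j\ge0}(b_j-b_{j+1})=b_0=\int\psi h .$$
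By (4), $\operatorname{ord}_1h=\operatorname{ord}_1\tilde f_s+m-1$ is odd. Hence $\operatorname{ord}_1\tilde f_s\equiv m\pmod 2$.

The same reasoning applies to $g$. Choose $\phi$ at which $\tilde f_s$, $\tilde g_s$, and those of $\epsilon_f,\epsilon_g$ that do not vanish identically, are all nonzero. There both orders are congruent to $m$ modulo $2$, contrary to (5). □

The second lemma is standard (van der Woude, 1991a,b). We include the argument for our parametrization.

**Lemma 3.** In a gain family with generic gains, $T_{OS}$ has rank $\rho(O)$ for every $O\subseteq V$, and the least value of $\operatorname{del}$ on its minors of size $\rho(O)$ is $\delta(O)$. Also, for every $v\in V_0$ there is $o\in X\cup Y\cup Z$ with $\operatorname{del}T_{ov}=d(v)$.

**Proof.** Let $|I|=|J|$. By Jacobi's identity, $\det A\cdot\det T_{IJ}=\pm\det A_{V\setminus J,V\setminus I}$. The terms of the last determinant correspond to systems of disjoint chains from $J$ onto $I$, completed by disjoint cycles that avoid the chains. Up to sign, each term is the product of the $H_{vu}$ over its edges. Distinct terms carry distinct monomials in $\theta$, so the terms of least delay do not cancel for generic gains. Since $\operatorname{del}\det A=0$, the number $\operatorname{del}\det T_{IJ}$ is the least delay of a system of disjoint chains from $J$ onto $I$, or $\infty$ if there is none. All the claims follow. □

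The third lemma concerns linear relations among measured signals. If such a relation would be disturbed by an input at $v$, then the signals in the equation of $v$ can be recovered, with explicit lags.

**Lemma 4.** In a gain family with generic gains, the following holds for all $O,S'\subseteq V$. Let $w=aT_{OV}$, with $a$ over $\mathcal R'$, satisfy $w_{S'}=0$, and let $k=\operatorname{del}w_v<\infty$. Then, for every $u\in fa(v)$, the row $q^{k+\tau_{vu}}T_{uS'}$ is an $\mathcal R'$-combination of the rows of $T_{OS'}$.

**Proof.** There are finitely many pairs $O,S'$, so we fix one. Put $N=V\setminus S'$, $U=V\setminus O$ and $K=A_{NU}$. Since $wA$ vanishes on $U$, we have $w_NK=0$. The claim is trivial for $u\in O$. For $u\in U$ it suffices to find $b$ over $\mathcal R'$ with
$$q^{k+\tau_{vu}}1_u=bK,\tag{6}$$
because $KT_{US'}=-A_{NO}T_{OS'}$.

*Step 1: a solution of (6) with $\operatorname{del}\ge0$.* Regard $\theta$ as indeterminate. The rational functions of $(\theta,q)$ with $\operatorname{del}\ge0$ form a field in the non-causal case and a discrete valuation ring in the causal case. Over this ring there are invertible $P,Q$ such that $PKQ$ is rectangular diagonal, with nonzero entries $q^{k_1},\dots,q^{k_r}$. For generic $\theta$, the matrices $P^{\pm1},Q^{\pm1}$ and their derivatives in $\theta$ specialize to matrices with $\operatorname{del}\ge0$. Call the rows of $P$ after the first $r$ the *null rows*. Then $w_N$ is a combination of the specialized null rows, with coefficients of $\operatorname{del}\ge0$.

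A null row $\omega$ satisfies $\omega K=0$ identically in $\theta$. For $v\in N$ and a parent $u\in U$ of $v$, differentiation gives
$$\frac{\partial\omega}{\partial\theta_{vu}}K=\omega_vF_{vu}1_u.\tag{7}$$
Hence $w_vF_{vu}1_u$ is a combination of the rows of $K$ with coefficients of $\operatorname{del}\ge0$. If $v\in U$, row $v$ of $K$ is $1_v-\sum_u\theta_{vu}F_{vu}1_u$, so the same is true of $w_v1_v$. Dividing by functions with $\operatorname{del}=0$ gives (6) with $\operatorname{del}b\ge0$. This settles the non-causal case. In the causal case $b$ has no pole at $0$, and it remains to avoid poles in the punctured disc.

*Step 2: a surplus of equations.* Let $I\subseteq N$ be the union of the supports of the null rows, with $\theta$ indeterminate. It contains the support of $w$. Let $J=U\cap\bigcup_{i\in I}fa(i)$, so that the rows $I$ of $K$ vanish outside the columns $J$. Derivatives of null rows are supported on $I$. By (7) and the sentences following it, every $1_j$, $j\in J$, lies in the row space of $K_{IU}$ over $\mathbf R(\theta,q)$. So $K_{IJ}$ has full column rank.

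For nonempty $J'\subseteq J$, let $I'=\{i\in I:fa(i)\cap J'\ne\emptyset\}$. The matrix $K_{I'J'}$ has rank $|J'|$. Its rows are dependent, because some null row is nonzero on $I'$. Therefore
$$|I'|\ge|J'|+1.\tag{8}$$

*Step 3: no zeros in the punctured disc.* We claim that, for generic $\theta$, the matrix $K_{IJ}(\lambda)$ is injective at every $\lambda$ in the punctured disc. Consider complex triples $(\theta,\lambda,\xi)$ with $K_{IJ}(\lambda)\xi=0$, where $\xi$ has support exactly $J'$ and one fixed entry equal to $1$.

Suppose first that $\lambda\in\mathbf C$ is neither a zero nor a pole of any $F_{ij}$. For fixed $(\lambda,\xi)$, each $i\in I'$ imposes an affine equation, other than $0=0$, on the gains of the edges entering $i$. Different rows involve different gains. By (8), these triples form a constructible set of dimension at most
$$1+(|J'|-1)+|E|-(|J'|+1)=|E|-1.$$
Finitely many points $\lambda$ of the punctured disc remain. At each of them only one $F_{ij}$ vanishes, so at most one equation is lost. Since $\lambda$ is now fixed, the bound $|E|-1$ still holds. The projections of all these sets on $\theta$ lie in a proper algebraic set, which proves the claim.

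Finally, consider the ideal of those $p\in\mathcal R'$ for which $p\,q^{k+\tau_{vu}}1_u$ is an $\mathcal R'$-combination of the rows of $K$. By Step 1 it contains a polynomial that is nonzero at $0$. By Cramer's rule it contains all maximal minors of $K_{IJ}$. These elements have no common zero in $|q|<1$, so the ideal contains $1$. □

## 4. MAIN RESULTS

Unless a case is named, each statement covers both the causal and the non-causal filter. We begin with a dichotomy for arbitrary link dynamics.

**Theorem 5.** Fix the matrix $H$ and the set $S$ of a well-posed LDG.

(a) If $Z$ splits $X$ and $Y$, then $X$ is Wiener-separated from $Y$ given $Z$ for every noise spectrum.

(b) Otherwise, Wiener separation fails on an open dense subset of the regular spectra, in the uniform norm. For every sufficiently large $n$, it also fails for Lebesgue-almost all regular spectra whose entries are trigonometric polynomials of degree at most $n$.

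**Proof.** (a) Let $\mathcal M_i$ be the closure of the module generated by the $x_v^{(i)}$, $v\in Z$. By (2) and Proposition 1, the closure of $\operatorname{span}(Z)$ is the orthogonal sum $\mathcal M_1\oplus\mathcal M_2$. For $v\in X$ we have $x_v^{(2)}\in M$, so $\tilde x_v$ equals $x_v^{(1)}$ minus its projection on $\mathcal M_1$. It is therefore orthogonal to every row supported on $S_2$, as well as to $M$. By (2), it is orthogonal to $\operatorname{span}(Y)$.

(b) We first show that separation for all regular spectra implies splitting. Let $g$ be a unit of $\mathcal R$. Multiplication by $g$ is an isometry from the inner product of $gg^*\phi$ to that of $\phi$, and it maps $M$ and $\operatorname{span}(Y)$ onto themselves. Separation at $gg^*\phi$ thus shows that, at $\phi$, the error of $gx_v$ is orthogonal to $\operatorname{span}(Y)$ for $v\in X$. Every $g\in\mathcal R$ is a difference of units, namely $(g+c)-c$ for a large constant $c$. So Lemma 2 applies to $\operatorname{span}(X)$ and $\operatorname{span}(Y)$.

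Put $S_1=\sigma(\operatorname{span}(X))$ and $S_2=S\setminus S_1$. Errors of $\operatorname{span}(X)$ are supported on $S_1$, and by Lemma 2 those of $\operatorname{span}(Y)$ are supported on $S_2$. Let $L_2$ be the module of all rows supported on $S_2$. For $f\in\operatorname{span}(X)$ and $g\in L_2$ we have $\langle\tilde f,\tilde g\rangle_\phi=\langle\tilde f,g\rangle_\phi=0$. A second application of Lemma 2 gives $\sigma(L_2)\subseteq S_2$.

Now fix a regular $\phi$ and let $f\in M$. The error of $f^{(2)}$ is supported on $S_2$, so it is orthogonal to $f^{(1)}$. It is also orthogonal to $f$, hence to $f^{(2)}$, and so it is zero. Thus $f^{(1)},f^{(2)}\in M$. Applying this to $f=x_v-\tilde x_v$, for $v\in X\cup Y\cup Z$, gives (2).

Consequently, if there is no splitting, some function $c(\phi)=\langle\tilde x_v,\tilde y\rangle_\phi$, with $v\in X$ and $y\in\operatorname{span}(Y)$, is nonzero at a regular $\phi^0$. If $(1-\varepsilon)\phi\le\phi'\le(1+\varepsilon)\phi$, squared distances to $M$ obey the same bounds. By polarization, $c$ is continuous in the uniform norm, so the set $\{c\ne0\}$ is open. It is dense because $c$ is analytic on the segment from any regular spectrum to $\phi^0$. It contains a truncation of the Fourier series of $\phi^0$. The last assertion follows because a nonzero real-analytic function on a connected open set vanishes only on a null set. □

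The next theorem turns the splitting into a test on the graph.

**Theorem 6.** Let $\ell$ be the recovery lag of a well-posed LDG.

(a) If $\mathcal I_G^\ell(X,Z,Y)$ holds, then $Z$ splits $X$ and $Y$. Thus Wiener separation holds for every noise spectrum.

(b) In a gain family with generic gains, if $\mathcal I_G^\ell(X,Z,Y)$ fails, then $Z$ does not split $X$ and $Y$. Thus Wiener separation fails for an open dense set of regular spectra.

**Proof.** (a) Let $V_1$ be the union of the connected components of $G_\ell$ that contain a node of $X$ with $\ell>0$. Put $S_1=S\cap V_1$ and $S_2=S\setminus S_1$. Since $V_0$ contains the parents of its nodes, $A$ is block triangular and $\det A_{V_0V_0}$ is a unit of $\mathcal R$. We restrict all vectors of signals to $V_0$.

Let $\Omega=\operatorname{diag}(q^{d(v)})$ and $A'=\Omega A_{V_0V_0}\Omega^{-1}$. By (1), $A'$ has entries in $\mathcal R$. Its determinant is a unit, so it is invertible over $\mathcal R$. Let $\Pi$ be the coordinate projector on $V_1$. From $A'\Omega x=\Omega e$ and $A'\Omega x^{(1)}=\Pi\Omega e$ we get
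$$A'\Omega(\Pi x-x^{(1)})=(A'\Pi-\Pi A')\Omega x .$$
Each entry on the right is a sum of terms $\pm q^{d(v)}H_{vu}x_u$, where the edge $u\to v$ has exactly one end in $V_1$. Such an edge is not in $G_\ell$. Hence $\ell(u)\le d(v)+\tau_{vu}$, and the term lies in $M$. So all entries of $\Omega(\Pi x-x^{(1)})$ lie in $M$.

Let $v\in X\cup Y\cup Z$, so that $d(v)=0$. We have shown that $x_v^{(2)}\in M$ if $v\in V_1$, and $x_v^{(1)}\in M$ otherwise. If $\ell(v)=0$, then $x_v\in M$, and both parts lie in $M$. This covers $Z$. The remaining nodes of $X$ are in $V_1$, and the remaining nodes of $Y$ are outside it. This proves (2).

(b) Assume (2). Let $W_1$ consist of the $\mathcal R'$-combinations of the rows of $T_{Y\cup Z,V}$ that vanish on $S_1$. Define $W_2$ in the same way from $X\cup Z$ and $S_2$. We check that $T_{oV}\in W_1+W_2$ for all $o\in X\cup Y\cup Z$.

For $o\in Y\cup Z$, write $x_o^{(1)}=aT_{ZS}$ with $a$ over $\mathcal R'$. Then $aT_{ZV}\in W_2$ and $T_{oV}-aT_{ZV}\in W_1$. For $o\in X$, exchange the indices.

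Let $v\in V_0$. By Lemma 3, some $T_{ov}$ has $\operatorname{del}$ equal to $d(v)$. So there are an index $i=i(v)$ and a row $w\in W_i$ with $\operatorname{del}w_v\le d(v)$. Apply Lemma 4 with $S'=S_i$, and with $O=Y\cup Z$ if $i=1$ and $O=X\cup Z$ if $i=2$. The rows $x_o^{(i)}$, $o\in O$, lie in $M$ by (2). Therefore
$$q^{d(v)+\tau_{vu}}x_u^{(i(v))}\in M\qquad\text{for all }u\in fa(v).\tag{9}$$

Suppose that an edge $u\to v$ in $V_0$ has $i(u)\ne i(v)$. By (9) at $v$, by (9) at $u$, and by (1), both parts of $q^{d(v)+\tau_{vu}}x_u$ lie in $M$. So the edge is not in $G_\ell$. Hence $i$ is constant on the components of $G_\ell$.

If $v\in X$ and $i(v)=1$, then (2) and (9) give $x_v\in M$. So the nodes of $X$ with $\ell>0$ have $i=2$. Likewise the nodes of $Y$ with $\ell>0$ have $i=1$. Thus $\mathcal I^\ell_G(X,Z,Y)$ holds. The statements about spectra follow from Theorem 5. □

**Corollary 7.** In every well-posed LDG, $\mathcal I_G(X,Z,Y)$ implies Wiener separation. If $S=V$, then in a gain family with generic gains the failure of $\mathcal I_G(X,Z,Y)$ implies that Wiener separation fails for an open dense set of regular spectra.

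**Proof.** We always have $\ell\le\ell_0$. If $S=V$, the rows $x_v$ are linearly independent, so $\ell=\ell_0$. □

It remains to read the lags from the graph. In the causal case, let $\Delta(O)$ be the greatest common divisor in $\mathcal R'$ of the largest nonzero minors of $T_{OS}$, with $\Delta(O)=1$ for rank zero. Let $\nu(O)$ be the number of its zeros in the punctured disc, with multiplicity. These are the non-minimum-phase transmission zeros of $T_{OS}$.

**Theorem 8.** In a gain family with generic gains, the following hold.

(a) In the non-causal case, $\ell$ is $0$ on $[C_S]$ and $\infty$ elsewhere.

(b) In the causal case, $\ell(v)=\delta(Z)-\delta(Z+v)$ if $\rho(Z+v)=\rho(Z)$ and $\nu(Z+v)=\nu(Z)$. Otherwise $\ell(v)=\infty$.

(c) In the causal case, if the LDG is strongly well-posed, then $\ell=\ell_C$ for some minimum cut $C$ for $Z$.

Conversely, fix $G$, its delays, $S$, $Z$ and a minimum cut $C$ for $Z$. Then some causal gain family has a nonempty open set of gains on which the LDG is strongly well-posed and $\ell=\ell_C$.

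**Proof.** By Lemma 3, $x_v$ is a rational combination of the rows of $T_{ZS}$ exactly when $\rho(Z+v)=\rho(Z)$. By Menger's theorem, this means that some minimum cut for $Z$ is a cut for $Z+v$, that is, $v\in[C_S]$. This proves (a), and also (b) when the ranks differ.

(b) Suppose that the ranks agree. Let $L\subseteq L'$ be the row modules of $T_{ZS}$ and $T_{Z+v,S}$ over $\mathcal R'$. The square matrix expressing a basis of $L$ in a basis of $L'$ has determinant $\Delta(Z)/\Delta(Z+v)$, up to a unit. The quotient $L'/L$ is generated by $x_v$, so this determinant generates the annihilator of $x_v$ in it. Thus $q^kx_v\in M$ if and only if $\Delta(Z)/\Delta(Z+v)$ divides $q^k$. By Lemma 3, $\operatorname{ord}_0\Delta(O)=\delta(O)$, and (b) follows.

(c) For any $C\subseteq V$, the nodes of $[C]\setminus C$ are noise-free and have all their parents in $[C]$. Strong well-posedness lets us solve their equations, so
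$$x_v\in\operatorname{span}(C)\qquad\text{for all }v\in[C].\tag{10}$$

Let $D=\{v:\ell(v)<\infty\}$. Let $I$ be the union of the supports of all rows $aT_{DV}$, with $a$ over $\mathcal R'$, that vanish on $S$. Then $I\cap S=\emptyset$, and Lemma 4 gives $fa(v)\subseteq D$ for $v\in I$. Put $C=D\setminus I$. On a chain from $S$ to $D$, the first node in $D$ lies in $S$ or has a parent outside $D$. It therefore belongs to $C$. So $D\subseteq[C]$, and (10) gives equality.

The rows of $T_{CS}$ are independent. Indeed, suppose that $aT_{CS}=0$ with $a$ over $\mathcal R'$. Then $w=aT_{CV}$ is supported on $I$, while $wA$ is supported on $C$. Hence $w_IA_{II}=0$, which forces $w=0$ and $a=0$. These independent rows lie in the rational row space of $T_{ZS}$, so $|C|\le\rho(Z)$. Since $Z\subseteq D=[C]$, the set $C$ is a minimum cut for $Z$. By (b), $\ell=\ell_C$.

For the converse, choose a linking of size $\rho(Z)$ and delay $\delta(Z)$, running from $S_0\subseteq S$ onto $Z_0\subseteq Z$. Every minimum cut consists of one node on each of its chains. On the edges of the linking that precede $C$, put $F_{vu}=q^{\tau_{vu}}(q-\alpha_{vu})$, with distinct $\alpha_{vu}\in(0,1)$. On all other edges put $F_{vu}=q^{\tau_{vu}}$. Let $\theta^0$ be $1$ on the linking and $0$ elsewhere. At $\theta^0$ all principal minors of $A$ equal $1$, so nearby gains are strongly well-posed.

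For $O=Z_0$, or $O$ a minimum cut, put $t_O=\det T_{OS_0}$. At $\theta^0$ this is, up to sign, the product of the $F_{vu}$ over the edges of the linking that precede $O$. By the expansion in Lemma 3, $q^{\delta(Z)}$ divides $t_{Z_0}$ for all well-posed gains. Surround the $\alpha_{vu}$ by small disjoint discs inside the punctured disc. For $\theta$ near $\theta^0$, Rouché's theorem gives two facts:

- $t_{Z_0}$ has one simple zero in each small disc and no other zero in the punctured disc;
- for a minimum cut $C'$, the function $t_{C'}$ has a zero in the disc around $\alpha_{vu}$ exactly when $u\to v$ precedes $C'$.

Take such a $\theta$ generic. By (c), $D=[C']$ for a minimum cut $C'$. By (10), $T_{Z_0S}=\Gamma T_{CS}$ with $\Gamma$ square over $\mathcal F^+$, and so $t_{Z_0}=t_C\det\Gamma$. The two facts show that $\det\Gamma$ has no zero in the punctured disc. Hence $C\subseteq D=[C']$. So on each chain the node of $C'$ comes no later than that of $C$.

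On the other hand, $C'\subseteq D$ and (10) give $q^kT_{C'S}=\Gamma'T_{CS}$ for some $k$ and some $\Gamma'$ over $\mathcal R'$. Thus $t_{C'}$ vanishes at every zero of $t_C$ in the punctured disc. Every edge preceding $C$ therefore precedes $C'$, and $C'=C$. □

**Corollary 9.** Fix $G$, its delays, and $S,X,Y,Z$. Consider the causal filter in strongly well-posed LDGs with these data. Exactly one of the following situations occurs.

1. Lag separation holds for $\ell_{C_Z}$. Then, in every gain family, Wiener separation holds for generic gains and all spectra.
2. Lag separation fails for $\ell_{C_S}$. Then, in every gain family, Wiener separation fails for generic gains and an open dense set of regular spectra.
3. Lag separation holds for $\ell_{C_S}$ and fails for $\ell_{C_Z}$. Then each of the two behaviours above occurs on a nonempty open set of gains in a suitable family.

**Proof.** Every minimum cut satisfies $\ell_{C_S}\le\ell_C\le\ell_{C_Z}$. Combine Theorem 6 with Theorem 8(c) and its converse. □

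The two cuts are found by a maximum flow computation, and the numbers $\delta$ by minimum cost flows. So the three situations can be distinguished in polynomial time. In the third, no test based only on the graph, the delays and $S$ can decide separation. Theorem 8(b) supplies the missing information.

## 5. APPLICATIONS AND EXAMPLES

### 5.1 A hidden loop seen through noise-free sensors

Take noisy nodes $u_1,u_2,x,y$. The hidden nodes $u_1$ and $u_2$ form a loop whose two edges have delay $\kappa$. The edges $u_1\to x$ and $u_2\to y$ have delays $\tau_x$ and $\tau_y$. Let $Z$ consist of $k\geq1$ noise-free sensors, each fed by both $u_1$ and $u_2$ with delay $\tau$. A well-posed LDG on this graph is strongly well-posed. Neither d-Separation nor D-Separation separates $x$ from $y$, whatever $k$ is.

For $k=1$ the only minimum cut is $Z$. For $k=2$ the minimum cuts are $Z$ and $\{u_1,u_2\}$. For $k\ge3$ only the latter remains. The cut $Z$ gives the lags $\ell_0$. The cut $\{u_1,u_2\}$ gives lag $\tau$ at both hidden nodes, and Definition 1 then yields separation exactly when
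$$\tau\le\max\{\tau_x,\ \tau_y,\ \kappa+\min(\tau_x,\tau_y)\}.\tag{11}$$
In a gain family with generic gains, separation for all spectra is therefore decided as follows.

| Sensors | Non-causal filter | Causal filter |
|---|---|---|
| $k=1$ | fails | fails |
| $k=2$ | holds | holds if and only if (11) holds and the determinant of the $2\times2$ sensor matrix has no zero in the punctured disc |
| $k\ge3$ | holds | holds if and only if (11) holds |

Some genericity is needed, since $k$ identical sensors carry the information of one.

### 5.2 An unstable subnetwork

Take nodes $1,2,3,4$ with $H_{21}=H_{32}=H_{43}=1$, $H_{12}=2q$ and $H_{13}=-2q$. Then $\det A=1$, so the LDG is well-posed in the causal case. The set $Z=\{3\}$ d-separates $X=\{1,2\}$ from $Y=\{4\}$. However, $\det A_{XX}=1-2q$ has no inverse in $\mathcal F^+$, so the causal results of Materassi and Salapaka (2014, 2020) do not apply. Corollary 7 gives causal Wiener separation.

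### 5.3 Predictors and Granger causality

Suppose that an estimator knows $x_v$ only up to time $t-k$. Attach to $v$ a noise-free child with link $q^k$, and observe the child instead. The new link has no zero in the punctured disc and does not affect well-posedness. Its gain merely rescales a signal, so it may be fixed at $1$. Theorems 5, 6 and 8 thus cover predictors and fixed-lag smoothers, with a separate horizon for each signal.

In particular, let a prime denote the copy delayed by one step. One-step linear Granger non-causality from $y$ to $x$, given further signals $O$, is causal Wiener separation of $\{x\}$ from $\{y'\}$ given $O'\cup\{x'\}$. Theorem 6 gives a sound and generically complete test for it, allowing hidden nodes, direct feedthrough and singular spectra.

## 6. CONCLUSIONS

In a well-posed linear dynamic network, a Wiener separation holds for all noise spectra exactly when the noise sources split. Lag separation always produces such a splitting, and in gain families with generic gains it detects all of them. In those families the non-causal filter is governed by the minimum cut nearest to the noise sources. In strongly well-posed networks the causal filter is also governed by a minimum cut, but the non-minimum-phase zeros decide which one, and any of them can occur.

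## REFERENCES

Anderson, B.D.O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration*, 1(4), 284–292.

Blanke, M., Kinnaert, M., Lunze, J., and Staroswiecki, M. (2006). *Diagnosis and Fault-Tolerant Control*. Springer.

Cao, W. and Li, A. (2025). Modeling and topology estimation of low rank dynamical networks. arXiv:2511.06674.

Darwiche, A. (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Eichler, M. (2007). Granger causality and path diagrams for multivariate time series. *Journal of Econometrics*, 137(2), 334–353.

Ford, L.R. and Fulkerson, D.R. (1962). *Flows in Networks*. Princeton University Press.

Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20(5), 507–534.

Hendrickx, J.M., Gevers, M., and Bazanella, A.S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6). arXiv:1803.05885.

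Kailath, T., Sayed, A., and Hassibi, B. (2000). *Linear Estimation*. Prentice-Hall.

Koster, J.T.A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26(3), 413–431.

Lauritzen, S.L., Dawid, A.P., Larsen, B.N., and Leimer, H.G. (1990). Independence properties of directed Markov fields. *Networks*, 20(5), 491–505.

Materassi, D. and Salapaka, M.V. (2014). Notions of separation in graphs of dynamical systems. In *19th IFAC World Congress*, Cape Town.

Materassi, D. and Salapaka, M.V. (2020). Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach. *IEEE Transactions on Automatic Control*, 65(10). arXiv:1905.12132.

Mooij, J.M. (2026). Causal reasoning with bipartite graphical causal models. arXiv:2608.19831.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

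Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Reiter, N.D., Wahl, J., Gerhardus, A., and Runge, J. (2024). Causal inference on process graphs, Part II: Causal structure and effect identification. arXiv:2406.17422.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. In *11th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.4982.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3), 1665–1685.

van der Woude, J.W. (1991a). A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Mathematics of Control, Signals, and Systems*, 4, 33–40.

van der Woude, J.W. (1991b). On the structure at infinity of a structured system. *Linear Algebra and its Applications*, 148, 145–169.
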